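# The Active Set Is a Guidance Scale: What Tree Search Samples in Diffusion and Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search guidance (TreeG) keeps $A$ active paths, branches each into $K$ candidates, and selects among them using a black-box objective. Its published guarantees concern one step of one path. We determine the law of its entire output path, for all $A$ and $K$, when steps are small. In total variation, TreeG is close to an explicit single-path sampler, on continuous and discrete spaces alike. For diffusion models this sampler is gradient guidance. Its scale is $A-1/K$ when exact values are resampled, and $(AK-1)/(K-1)$ when posterior samples are ranked. Two exact scaling laws follow in the small-step limit. Additive objectives on high-dimensional product data improve by an explicit $\Theta(A\sqrt{\log K})$ standard deviations. Binary objectives succeed with a closed-form probability that depends on the data only through the base success rate, and never exceeds that of Best-of-$(2AK-1)$.

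## 1 Introduction

Guidance steers a pre-trained diffusion or flow model toward an objective. When the objective has a gradient, one adds a multiple of it to the drift, and this multiple, the guidance scale, sets the strength of the steering (Dhariwal and Nichol, 2021). For objectives without gradients, Guo, Yang, Yuan and Wang (2025) introduced TreeG. It evaluates candidates either at the current state (TreeG-SC) or at a sampled clean destination (TreeG-SD). Their experiments show steady gains as the active set size $A$ and the branch-out size $K$ grow.

However, their theory covers a single transition with $A=1$, resampling, and large $K$. The reported scaling relies on several interacting paths, and ranking performs better than resampling in their experiments. It has remained open what the search then samples, and what $A$ and $K$ each contribute.

**Tree search behaves like a single guided path.** When steps are small, the active paths share a recent ancestor. A transition reaches the output only if its descendants take over the active set. We prove that reweighting each transition by its takeover probability reproduces the output law, even though many transitions compete at the same time.

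**The active set size acts as the guidance scale.** A difference between two candidates survives for about $A$ steps, and selection acts on it at each of them. The steering of one selection step is therefore multiplied by the coalescence time of the active set.

**Contributions.**

- We give a non-asymptotic total variation bound for the whole output path. It holds for arbitrary state spaces and samplers, and does not assume a perfect model (Sec. 4).
- We identify the drift of TreeG-SC and TreeG-SD in diffusion models, and their rate matrix in discrete flow models. For TreeG-SD the objective need only be measurable (Sec. 5).
- We derive exact scaling laws for graded and binary objectives, and the best split of a budget $AK$ in the graded case (Sec. 6).

## 2 Related Work

**Derivative-Free.** Huang et al. (2024) and Li et al. (2024) select among the children of a single path. The closest analysis is by Zhu, Wang, Chen and Lu (2026), who show that value-weighted selection from a centered pool recovers the gradient drift. The case $A=1$ of our formula (7) is essentially their computation. Kim et al. (2026) steer toward the best denoised sample and relate this to a zero-temperature importance sampling estimator. Our subject is the effect of selecting across several paths.

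**Inference-Time Scaling.** Sequential Monte Carlo uses incremental weights, so additional particles approximate a fixed target more accurately (Wu et al., 2023; Zhu and Lu, 2026). TreeG does not divide by the parent's value, and we show that additional paths change its target. For language models, Q. He et al. (2026) study whether a correct answer survives beam search, and Dalal et al. (2026) study overestimation by noisy scores. To our knowledge, the output law of a finite beam has not been identified before.

**Population Genetics.** Our guiding ideas come from this field. Weighting mutations by fixation probabilities is classical (Kimura, 1962), and population size is known to act as an inverse temperature (Sella and Hirsh, 2005). Robertson (1960) and Hill (1982) predicted a long-term response proportional to effective population size times selection intensity. Our Lemma 1 follows the weak-selection argument of Rousset (2003), in an exchangeable model (Cannings, 1974).

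The closest rigorous result is by Champagnat and Lambert (2007). They obtain a diffusion driven by the gradient of a fixation probability, by first making mutations rare and then making them small. In a diffusion sampler every candidate mutates at every step, so that argument does not apply. Theorem 1 treats rare and frequent changes together, with a rate in total variation.

## 3 Preliminaries

**Notations.** Throughout, $n=AK\ge2$ and $T$ is the number of steps. For a signed measure, $\|\alpha\|=\sup_{|g|\le1}\int g\,d\alpha$, and $\mathrm{TV}(\alpha,\alpha')=\frac12\|\alpha-\alpha'\|$. Tuples carry the maximum norm. Spaces are standard Borel, maps are measurable, and $C$ denotes absolute constants.

### 3.1 Tree Search

A *node* $z$ of level $k$ is a path of $k$ steps from a fixed root. The branch-out module draws a child $z'\sim P(z,\cdot)$ together with a *score*. Let $a_{z'}$ be the conditional law of the score given the child.

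At each step, TreeG lists each of its $A$ active nodes $K$ times, giving $n$ *slots*. It independently draws a child and a score for each slot. It then keeps $\nu_i$ copies of child $i$, where $\sum_i\nu_i=A$, by one of two rules.

- **Ranking** ($K\ge2$). Scores are real. The $A$ largest are kept, with ties broken uniformly.
- **Resampling.** Candidates have possibly random values $V_i>0$, and $A$ independent draws are made with probabilities proportional to $V_i$. We represent the score of candidate $i$ as a vector of $A$ independent $\mathrm{Exp}(V_i)$ clocks. Draw $j$ goes to the candidate with the smallest $j$-th clock.

The clocks ensure that close values give close score laws. Let $\mathcal Q$ be the convex set of possible score laws: all laws on $\mathbb R$ for ranking, and all mixtures of the laws $\mathrm{Exp}(V)^{\otimes A}$ for resampling.

### 3.2 Objective

We seek the law $\mathbb P^{\rm tree}$ of a uniformly chosen path in the final active set. With high probability, any other member differs from it only in its last steps (App. B.1). Our one assumption is that score laws change slowly.

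**Assumption 1.** Each node $z$ has a law $q_z\in\mathcal Q$ with the following property. Put $\theta_{z'}=(a_{z'},q_{z'})$ and $\bar\theta_z=(q_z,q_z)$. For every non-terminal $z$ and $z'\sim P(z,\cdot)$,
$$
\mathbb E\|\theta_{z'}-\bar\theta_z\|^2\le\delta^2,\qquad \|\mathbb E\,\theta_{z'}-\bar\theta_z\|\le\delta^2. \tag{1}
$$

One should think of $q_z$ as the score law that $z$ passes on to its children. If scores come from rollouts of $P$, as for an autoregressive model, we may take $q_z=a_z$, and the second quantity vanishes. For diffusion and flow models, $\delta^2=O(1/T)$ (Sec. 5).

## 4 The Output Law of TreeG

A *label* is a pair $\theta=(a,q)\in\mathcal Q^2$. Given labels $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, define the *frozen contest* as follows.

1. Candidate $i$ draws a score from $a_i$. Selection is applied, and each kept copy has $K$ children.
2. In every later round, each descendant of $i$ draws a fresh score from $q_i$. Selection and branching are repeated.
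3. The contest ends when all candidates descend from one original candidate, the *winner*.

The contest ends almost surely (Lemma 2). Let $\phi_i(\boldsymbol\theta)$ be the probability that $i$ wins. Define the *takeover weight* and the reweighted sampler by
$$
H(\theta;q)=n\,\phi_1\big(\theta,(q,q),\dots,(q,q)\big),\qquad P^\star(z,dz')\propto H(\theta_{z'};q_z)\,P(z,dz'). \tag{2}
$$
If the normalizer vanishes, set $P^\star(z,\cdot)=P(z,\cdot)$. Let $\mathbb P^\star$ be the path law of this single-path sampler. The following is our main result (proof in App. B.1).

**Theorem 1.** *Under Assumption 1, for either selection rule,*
$$
\mathrm{TV}(\mathbb P^{\rm tree},\mathbb P^\star)\le C_n\,\delta\,(1+T\delta^2).
$$
**(a, General)** *The constant $C_n$ depends only on $n$.*

**(b, Small increments)** *If also $\mathbb E\|\theta_{z'}-\bar\theta_z\|^3\le\delta^3$ for every non-terminal $z$, one may take $C_n=Cn^C$.*

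To evaluate $H$, let all $n$ scores be i.i.d. from $q$, and put
$$
w_q(s)=\mathbb E[K\nu_1\mid s_1=s],\qquad \gamma_q=\frac{n-1}{\mathrm{Var}(K\nu_1)}. \tag{3}
$$
Thus $w_q(s)$ is the expected number of children of a candidate with score $s$. The number $\gamma_q$ is the mean time for two lineages to coalesce. The next lemma is proved in App. B.2.

**Lemma 1.** *For $\theta=(a,q')$,*
$$
H(\theta;q)=1+\int w_q\,d(a-q)+(\gamma_q-1)\int w_q\,d(q'-q)+\mathrm{err}, \tag{4}
$$
*where $|\mathrm{err}|\le Cn^C\|\theta-(q,q)\|^2$. For ranking, $\gamma_q=\frac{AK-1}{K-1}$. For resampling with a deterministic value, $\gamma_q=A$.*

The first integral is the immediate effect of selection. The second is the advantage that descendants inherit. It is absent when $A=1$.

## 5 The Design Space of TreeG

### 5.1 Continuous Diffusion Models

We use the signal-to-noise ratio as time. The noisy state is then $y=tx+\sqrt t\,\epsilon$, where $x\sim\mu$ is a data point in $\mathbb R^d$ and $\epsilon$ is standard normal. Paths start at $y=0$, and the exact posterior is
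$$
\mu_{t,y}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\mu(dx).
$$
Let $m(t,y)$ be the model's denoiser. Search runs on $[0,\tau]$ with step $h=\tau/T$. With $\xi\sim\mathcal N(0,I)$, the two DDPM branch-out modules are
$$
\begin{aligned}
\text{SC:}\quad&y'=y+h\,m(t,y)+\sqrt h\,\xi, &&\text{score}\sim q_{t+h,y'};\\
\text{SD:}\quad&y'=y+h\,\hat x+\sqrt h\,\xi, &&\hat x\sim\pi_{t,y},\ \text{score generated from } f(\hat x).
\end{aligned}\tag{5}
$$
In SD, $f$ is the objective, the proposal $\pi_{t,y}$ has mean $m(t,y)$, and $q_{t,y}$ denotes the law of the score.

**Assumption 2.** The law $q_{t,y}$ is differentiable in $y$, with derivative $\partial_vq_{t,y}$ in direction $v$. For some $L\ge1$, all $y,v$, and $0\le t\le t+s\le\tau$,
$$
\|\partial_vq_{t,y}\|\le L|v|,\qquad \|q_{t+s,\,y+sm(t,y)+v}-q_{t,y}-\partial_vq_{t,y}\|\le L(s+|v|^2).
$$
For SD, also $\mathbb E\exp(|\hat x-m|^2/L)\le2$ at every $(t,y)$.

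Markov kernels contract $\|\cdot\|$. Hence, for SD, the assumption holds **for every measurable $f$** once the two displayed bounds hold for $\pi_{t,y}$ and its tails satisfy the last condition. Differentiating densities verifies this in two standard cases:

- $\pi_{t,y}=\mu_{t,y}$, with $\mu$ compactly supported or standard Gaussian;
- $\pi_{t,y}=\mathcal N(m,\rho_tI)$, with $\rho_t>0$ smooth and $m$ bounded with two bounded derivatives.

For SC with resampling of a deterministic value $V(t,y)$, it suffices that $m$ and the first two derivatives of $\log V$ be bounded.

Fix $(t,y)$ and write $w=w_{q_{t,y}}$ and $\gamma=\gamma_{q_{t,y}}$. Define vectors $g$ and $c$ by
$$
\langle g,v\rangle=\int w\,d(\partial_vq_{t,y}),\qquad c=\mathbb E\big[(\hat x-m)\,w(\text{score})\big].
$$
The following theorem is proved in App. B.3.

**Theorem 2.** *Under Assumption 2, $\mathbb P^{\rm tree}$ is within total variation $C\big(nLd(1+\tau)\big)^C\sqrt h$ of the path law of the guided sampler*
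$$
y'=y+h\,(m+b)(t,y)+\sqrt h\,\xi,\qquad 
b=\begin{cases}\gamma\,g&\text{for SC},\\ c+(\gamma-1)\,g&\text{for SD}.\end{cases}\tag{6}
$$

**Current States.** Consider resampling with a deterministic value. A candidate of value $V'$ among rivals of value $V$ has $nV'/(V'+(n-1)V)$ children on average. Hence $g=(1-1/n)\nabla\log V$, and
$$
b=\Big(A-\frac1K\Big)\nabla\log V. \tag{7}
$$
For $V=\int e^f d\mu_{t,y}$ this is classifier guidance with scale $A-1/K$. For $V=e^{f(m)}$ it is DPS (Chung et al., 2023) with that scale.

The conditional process has scale one. The only finite configuration with this scale is $(A,K)=(2,1)$. For $A\ge2$, increasing $K$ moves the scale away from one.

**Destination States.** Consider ranking with the Gaussian proposal of Guo et al. Let $W(x)=\mathbb E\,w(f(x+\sqrt{\rho_t}\,\xi))$, and let $J$ be the Jacobian of the denoiser. Gaussian integration by parts gives
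$$
b=\big(\rho_tI+(\gamma-1)J^\top\big)\nabla W(m),\qquad \gamma=\frac{AK-1}{K-1}. \tag{8}
$$
Here $\nabla W$ is a rank-based gradient of the kind used in evolution strategies (Ollivier et al., 2017). A single path applies it directly in the clean space, as in Y. He et al. (2024). Additional paths supply the term with $J^\top$, so the active set performs backpropagation through the denoiser using only forward evaluations.

For exact destinations, $\partial_v\mu_{t,y}=\langle v,x-m\rangle\mu_{t,y}$. Thus $g=c$, and under ranking
$$
b=\gamma\,\mathrm{Cov}_{\mu_{t,y}}\big(x,w(f(x))\big)=\gamma\,\mathbb E\Big[\frac1A\sum_{i=1}^n\nu_i\,(\hat x^i-m)\Big], \tag{9}
$$
where the $\hat x^i$ are i.i.d. from $\mu_{t,y}$.

### 5.2 Discrete Flow Models

Consider a masked flow model on a finite space (Campbell et al., 2024), with rate matrix $R_t$. Run the search from the fully masked state on $[0,\tau]$, where $\tau<1$, with Euler step $\Delta t$.

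Let $q_{t,x}$ be the law of the score computed from clean samples proposed at $(t,x)$. Assume it is Lipschitz in $t$. This holds for every objective if the denoiser is Lipschitz in $t$.

Suppose $x'$ reveals one coordinate of $x$. For SC, put $a_{t,x,x'}=q_{t,x'}$. For SD, let $a_{t,x,x'}$ be the score law at $(t,x)$ conditioned on the destination agreeing with $x'$ at that coordinate. The following theorem is proved in App. B.4.

**Theorem 3.** *As $\Delta t\to0$, $\mathbb P^{\rm tree}$ is within total variation $O(\sqrt{\Delta t})$ of the Euler sampler with off-diagonal rates*
$$
R^\star_t(x,x')=R_t(x,x')\,H\big((a_{t,x,x'},q_{t,x'});\,q_{t,x}\big).
$$

The theorem also applies to SC with resampling of a deterministic value, if $\log V$ is Lipschitz in time. With $\lambda=V(x')/V(x)$, Lemma 1 then gives $H=\lambda^{A-1/K}+O(\log^2\lambda)$ as $\lambda\to1$. To first order, this is the discrete guidance of Nisonoff et al. (2024), again with scale $A-1/K$.

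## 6 Scalability on Inference-Time Computation

In this section we use TreeG-SD with ranking and exact destinations, so $\gamma=(n-1)/(K-1)$. The data law is compactly supported or standard Gaussian. After time $\tau$, the sample is completed without guidance.

The drifts $m$ and (9) are continuous, and Lipschitz in $y$. By Theorem 2 and convergence of the Euler scheme, the output converges in law as $h\to0$ to $X_\tau\sim\mu_{\tau,Y_\tau}$, where
$$
dY_t=(m+b)(t,Y_t)\,dt+dB_t,\qquad Y_0=0. \tag{10}
$$
The probability of every Borel set converges, because $y\mapsto\mu_{\tau,y}$ is continuous in total variation.

### 6.1 Graded Objectives

Let $\iota_{A,K}$ be the expected average of the $A$ largest among $AK$ independent standard normals. Put
$$
G(A,K)=2\,\frac{AK-1}{K-1}\,\iota_{A,K}.
$$
The following theorem is proved in App. B.5.

**Theorem 4.** *We have $G(A,K)=\Theta(A\sqrt{\log K})$ uniformly over $A\ge1$ and $K\ge2$.*

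**(a, Gaussian)** *Let $\mu=\mathcal N(0,I)$ and let $f$ be measurable. As $\tau\to\infty$, $X_\tau$ converges in law to $Z+\Xi$, where $Z\sim\mu$ and $|\Xi|\le G(A,K)$ almost surely. If $f$ is a strictly increasing function of $\langle e,x\rangle$ for a unit vector $e$, the limit is $\mathcal N(G(A,K)\,e,I)$.*

**(b, Additive)** *Let $\mu=\mu_1^{\otimes d}$, with $\mu_1$ compactly supported in $\mathbb R$. Let $f(x)=\sum_jf_1(x_j)$, with $f_1$ bounded and $\mathrm{Var}_{\mu_1}f_1>0$. Then*
$$
\lim_{\tau\to\infty}\lim_{d\to\infty}\frac{\mathbb Ef(X_\tau)-\mathbb E_\mu f}{\sqrt{\mathrm{Var}_\mu f}}=G(A,K).
$$

Part (b) includes discontinuous counting objectives such as $\sum_j\mathbf 1\{x_j>\epsilon\}$.

For a linear objective on Gaussian data, Best-of-$N$ gains at most $\sqrt{2\log N}$ standard deviations, and asymptotically that much. A single path gains $G(1,K)\sim\sqrt{8\log K}$, which matches $N=K^{4+o(1)}$. In contrast, $G(A,2)\sim4A\sqrt{2/\pi}$, and matching it requires $N\ge\exp\big((16/\pi-o(1))A^2\big)$.

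**Trade-off between $A$ and $K$.** For fixed $n$, write $G=2(n-1)A\iota_{A,K}/(n-A)$. The factor $A\iota_{A,K}$ is the expected sum of the $A$ largest normals, which increases for $A\le n/2$. So the smallest available $K\ge2$ is optimal in the small-step limit. For $n=16$:

| $(A,K)$ | $(1,16)$ | $(2,8)$ | $(4,4)$ | $(8,2)$ |
|---|---|---|---|---|
| $G(A,K)$ | 3.5 | 6.5 | 12.0 | 22.8 |

A finite number of steps limits this effect. Since $\nu_i\le1$, the density of $\mathbb P^{\rm tree}$ relative to the unguided law is at most $K^T$. The gain for a linear objective on Gaussian data is therefore at most $\sqrt{2T\log K}$. Linear growth in $A$ thus requires $T=\Omega(A^2)$.

### 6.2 Binary Objectives

Define
$$
S(u)=\mathbb E\min\Big\{1,\frac{\mathrm{Bin}(n,u)}A\Big\},\qquad \psi(u)=\gamma\,\frac{S(u)-u}{u(1-u)},\qquad \Gamma(p)=\int_0^p e^{-2\int_0^v\psi(u)\,du}\,dv .
$$
The function $\psi$ is a polynomial, because $S$ is a polynomial with $S(0)=0$ and $S(1)=1$. The following theorem is proved in App. B.6.

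**Theorem 5.** *Let $\mu$ be any compactly supported law, in any dimension. Let $f=\mathbf 1_E$ for any Borel set $E$, and put $p=\mu(E)$. Then*
$$
\lim_{\tau\to\infty}\Pr(X_\tau\in E)=\frac{\Gamma(p)}{\Gamma(1)}\le1-(1-p)^{2AK-1}.
$$
*The bound is asymptotically attained: for fixed $K$ and $p=x/(AK)$, the ratio tends to $1-e^{-2x}$ as $A\to\infty$. For $A=1$,*
$$
\lim_{K\to\infty}K\,\Gamma(1)=\int_0^\infty\exp\Big(-2\int_0^v\frac{1-e^{-u}}u\,du\Big)dv\approx0.7476 .
$$

The last integral is Rényi's (1958) parking constant. A single path with large $K$ thus amplifies very rare events by about $1.34K$.

The geometry of $E$ plays no role: a half-space is as hard as any other set of the same mass. Although TreeG makes $AKT$ evaluations, in this limit it does no better than $2AK-1$ independent samples. The large gains of Theorem 4 depend on the objective being graded.

## 7 Conclusion

With small steps, TreeG samples from a single-path model reweighted by takeover probabilities. In diffusion models this is gradient guidance, amplified by the coalescence time of the active set. For the graded objectives of Theorem 4, the gain is linear in $A$ and grows only as $\sqrt{\log K}$. For binary objectives, one success curve holds for all compactly supported data.

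## A Limitations

Ranking by a deterministic, continuously varying value, as in Huang et al. (2024), does not satisfy Assumption 1 with small $\delta$ and is not covered. The constant in Theorem 1(a) is very large, and we have not optimized the polynomial in part (b).

The laws of Sec. 6 assume exact destinations and small steps. They do not locate the best $(A,K)$ at finite $T$. Theorem 5 does not apply to variants that store and return a successful destination.

## B Omitted Proofs

Call $(r,\ell)$ *admissible* if the frozen contest ends within $\ell$ rounds with probability at least $3/4$ whenever its $2n$ laws are within distance $r$ of one another. Lemma 2 provides admissible pairs. Lemma 3 bounds the first two derivatives of $\phi_i$ at such configurations. Both lemmas are in App. B.7.

### B.1 Proof of Theorem 1

We weight each slot by its probability of winning the frozen contest. Selection preserves the resulting weighted averages in expectation, so only the branching step produces errors.

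For part (a), take the pair of Lemma 2(b), with $r=6$. For part (b), take the pair of Lemma 2(c), for which $\ell$ and $1/r$ are polynomial in $n$. Write $X\lesssim Y$ for $X\le C(n\ell)^CY$. We may assume $\delta\le(C'n\ell)^{-C'}$ for a large absolute constant $C'$, since otherwise the claim is trivial.

Let $z_1^k,\dots,z_n^k$ be the nodes in the slots at level $k$. Let $\mathcal F_k$ be the history up to their formation, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. When $k$ is fixed, write $z_i$ for these nodes and $z_i'$ for their children. Put $\bar\theta_i=\bar\theta_{z_i}$ and $\theta_i'=\theta_{z_i'}$, and set
$$
\epsilon_i=\|\theta_i'-\bar\theta_i\|,\qquad \Delta_k=\max_i\epsilon_i,\qquad D_k=\max_{i,j}\|q_{z_i}-q_{z_j}\|.
$$
By (1), $\mathbb E_k\Delta_k^2\le n\delta^2$.

Call step $k<T$ *bad* if $D_k+2\Delta_k>r$. At any other step, all laws in $\bar{\boldsymbol\theta}$ and $\boldsymbol\theta'$, and all their mixtures, are within $r$ of one another. Let $\zeta$ be the first bad step, with $\zeta=T$ if there is none. Put
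$$
I_k=\mathbf 1\{\zeta\ge k\},\qquad \beta_k=\Pr(\text{step }k\text{ is bad}\mid\mathcal F_k).
$$
Then $I_k$ is $\mathcal F_k$-measurable. Moreover $D_k\le r$ when $I_k=1$, since $D_0=0$ and $D_k\le D_{k-1}+2\Delta_{k-1}$.

**Step 1: the active set stays close together.** For $j\le k$, let $N_{j,k}$ be the event that the slots at level $k$ do not all descend from one slot at level $j$.

Suppose $I_j=1$. Couple the next $\ell$ steps with the frozen contest whose labels are $\bar\theta_{z_i^j}$. At step $j+t$, each score law differs from its frozen counterpart by at most $\Delta_j+\dots+\Delta_{j+t}$. Maximal couplings of the scores therefore fail with total probability at most $n\ell^2\sqrt n\,\delta\le1/4$. Hence $\Pr(N_{j,j+\ell}\mid\mathcal F_j)\le1/2$.

The event $N_{j,k}$ implies the corresponding event on every subinterval. Applying the last bound to consecutive blocks gives
$$
\mathbb E_j\big[I_k\mathbf 1_{N_{j,k}}\big]\le2^{-\lfloor(k-j)/\ell\rfloor}. \tag{11}
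$$

Let $g$ be a bounded map from nodes to a normed space. Put
$$
\mathrm{sp}_k=\max_{i,j}\|g(z_i^k)-g(z_j^k)\|,\qquad \mathrm{inc}_k=\max_i\|g(z_i')-g(z_i^k)\|.
$$
Tracing the slots back to their last common slot, or to the root, gives $\mathrm{sp}_k\le2\sum_{j<k}\mathrm{inc}_j\mathbf 1_{N_{j+1,k}}$. Since $\mathrm{inc}_j$ is $\mathcal F_{j+1}$-measurable, (11) and Minkowski's inequality give, for $p\in\{2,3\}$,
$$
\|I_k\,\mathrm{sp}_k\|_{L^p}\le2\sum_{j<k}2^{-\lfloor(k-j-1)/\ell\rfloor/p}\,\|I_j\,\mathrm{inc}_j\|_{L^p}.
$$
Young's convolution inequality then yields
$$
\sum_{k\le T}\mathbb E[I_k\,\mathrm{sp}_k^p]\lesssim\sum_{k<T}\mathbb E[I_k\,\mathrm{inc}_k^p]. \tag{12}
$$

Taking $g(z)=q_z$ in the last two displays, we obtain
$$
\sum_{k<T}\mathbb E[I_kD_k^2]\lesssim T\delta^2,\qquad \mathbb E[I_TD_T]\lesssim\delta,\qquad \sum_{k<T}\mathbb E[I_k\beta_k]=\Pr(\zeta<T)\lesssim T\delta^3. \tag{13}
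$$
For the last bound, no step is bad in part (a). In part (b), use $\Pr(\zeta<T)\le r^{-3}\sum_k\mathbb E[I_k(D_k+2\Delta_k)^3]$ and (12) with $p=3$.

**Step 2: the effect of one branching.** Fix a function $F$ from terminal nodes to $[0,1]$. Let $u(z)$ be the expectation of $F$ under $P^\star$ started from $z$. Put
$$
\xi_i=u(z_i')-u(z_i),\qquad v_k=\sum_i\mathbb E_k\xi_i^2,\qquad H_i=H(\theta_i';q_{z_i}).
$$
By (2), $\mathbb E_k[H_i\xi_i]=0$. We claim that, when $I_k=1$,
$$
\big|\mathbb E_k\phi_i(\boldsymbol\theta')-\phi_i(\bar{\boldsymbol\theta})\big|\lesssim\delta^2+\beta_k, \tag{14}
$$
$$
\big|\mathbb E_k[\phi_i(\boldsymbol\theta')\xi_i]\big|\lesssim\delta(D_k+\delta)\sqrt{v_k}+\beta_k. \tag{15}
$$

For (14), expand $\phi_i$ to first order at $\bar{\boldsymbol\theta}$. By Lemma 3, the remainder is $\lesssim\Delta_k^2+\mathbf 1_{\rm bad}$. The linear term has expectation of size $\lesssim\delta^2$, by the second condition in (1).

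For (15), let $c_i$ be the value of $\phi_i$ at $\boldsymbol\theta'$ with its $i$-th entry reset to $\bar\theta_i$. Given $\mathcal F_k$, this is independent of $z_i'$. Hence $\mathbb E_k[c_iH_i\xi_i]=0$. Now write
$$
\phi_i(\boldsymbol\theta')-c_iH_i=\Big[\phi_i(\boldsymbol\theta')-c_i-\frac{H_i}n+\frac1n\Big]-\Big(c_i-\frac1n\Big)(H_i-1).
$$
The bracket is a mixed second difference of $\phi_i$, based at $(\bar\theta_i,\dots,\bar\theta_i)$, where $\phi_i=1/n$. One increment moves entry $i$ to $\theta_i'$. The other moves every entry $j\ne i$ to $\theta_j'$. The last term is $n$ times the product of the two corresponding first differences. Lemma 3 therefore gives
$$
|\phi_i(\boldsymbol\theta')-c_iH_i|\lesssim\epsilon_i\Big(D_k+\sum_{j\ne i}\epsilon_j\Big)+\mathbf 1_{\rm bad}.
$$
Multiply by $|\xi_i|\le1$ and take expectations. The children are independent, $\mathbb E_k\epsilon_j\le\delta$, and $\mathbb E_k[\epsilon_i|\xi_i|]\le\delta\sqrt{v_k}$. This proves (15).

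**Step 3: selection preserves the weighted average.** For a real function $g$ on nodes, put
$$
\Phi_k(g)=\sum_i\phi_i(\bar{\boldsymbol\theta})\,g(z_i^k).
$$
Condition on $\mathcal F_k$ and the children, but not on their scores. The selection at step $k$ is then the first round of the contest with labels $\boldsymbol\theta'$. The remaining rounds form the contest with labels $(\bar\theta_{z_j^{k+1}})_j$. By the Markov property, the conditional expectation of $\Phi_{k+1}(g)$ is exactly $\sum_i\phi_i(\boldsymbol\theta')g(z_i')$. Since $\sum_i\phi_i=1$,
$$
\begin{aligned}
\mathbb E_k\Phi_{k+1}(g)-\Phi_k(g)={}&\sum_i\mathbb E_k\big[\phi_i(\boldsymbol\theta')\,(g(z_i')-g(z_i))\big]\\
&+\sum_i\big(\mathbb E_k\phi_i(\boldsymbol\theta')-\phi_i(\bar{\boldsymbol\theta})\big)\big(g(z_i)-g(z_1)\big).
\end{aligned}\tag{16}
$$

Let $U_k=\max_{i,j}|u(z_i)-u(z_j)|$ and $\mathcal E_k=\delta(\delta^2+D_k^2+v_k+U_k^2)+\beta_k$. By (14)–(16) and the AM–GM inequality, when $I_k=1$,
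$$
|\mathbb E_k\Phi_{k+1}(u)-\Phi_k(u)|\lesssim\mathcal E_k. \tag{17}
$$
Put $\mathcal V=\sum_{k<T}\mathbb E[I_kv_k]$, which is finite. By (13), and (12) applied to $u$,
$$
\sum_{k<T}\mathbb E[I_k\mathcal E_k]\lesssim\delta\mathcal V+T\delta^3. \tag{18}
$$

**Step 4: bounding $\mathcal V$.** This step removes any need for smoothness of $F$. By Lemma 3, $|\phi_i(\boldsymbol\theta')-1/n|\le M(D_k+\Delta_k)+\mathbf 1_{\rm bad}$ for some $M\lesssim1$. Since $|\xi_i|\le1$,
$$
\phi_i(\boldsymbol\theta')\xi_i^2\ge\frac{\xi_i^2}{2n}-\frac{nM^2}2(D_k+\Delta_k)^2-\mathbf 1_{\rm bad}.
$$
Apply (16) to $g=u^2$, whose increments are $\xi_i^2+2u(z_i)\xi_i$. All terms except those containing $\xi_i^2$ are bounded as in (17). So, when $I_k=1$,
$$
\frac{v_k}{2n}-\big(\mathbb E_k\Phi_{k+1}(u^2)-\Phi_k(u^2)\big)\lesssim\mathcal E_k+D_k^2+\delta^2.
$$
Multiply by $I_k$, take expectations and sum. The $\Phi$ terms telescope to at most $1$, so $\mathcal V\lesssim1+T\delta^2+\delta\mathcal V$. As $\delta$ is small, the last term can be absorbed, and $\mathcal V\lesssim1+T\delta^2$.

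**Step 5: conclusion.** Summing (17) and using (18) gives
$$
\big|\mathbb E\,\Phi_{(\zeta+1)\wedge T}(u)-\Phi_0(u)\big|\lesssim\delta(1+T\delta^2).
$$
Here $\Phi_0(u)=\int F\,d\mathbb P^\star$. On $\{\zeta=T\}$, Lemma 3 gives $|\Phi_T(u)-\frac1n\sum_iF(z_i^T)|\lesssim D_T$. With (13), we conclude that
$$
\Big|\int F\,d\mathbb P^{\rm tree}-\int F\,d\mathbb P^\star\Big|\lesssim\delta(1+T\delta^2).
$$
Taking the supremum over $F$ completes the proof. ∎

By (11), all final active paths agree up to level $T-j\ell$, except with probability $2^{-j}+\Pr(\zeta<T)$. This justifies the remark in Sec. 3.2.

### B.2 Proof of Lemma 1

Put $\alpha_1=a-q$, and $\alpha_t=q'-q$ for $t\ge2$. Run the contest with one marked candidate of label $(q+\varepsilon\alpha_1,q+\varepsilon\alpha_2)$ and $n-1$ candidates of label $(q,q)$. Let $J_t$ be the number of marked candidates in round $t$, where descendants inherit the mark. Then $J_1=1$, and the takeover weight is $\mathbb EJ_\infty$.

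Perturbing the law of one candidate by $\alpha$ changes its expected number of children by $\int w_q\,d\alpha$. The total is always $n$, so each other candidate loses a fraction $1/(n-1)$ of this amount. By multilinearity,
$$
\mathbb E[J_{t+1}-J_t\mid J_t=j]=\varepsilon\,\frac{j(n-j)}{n-1}\int w_q\,d\alpha_t+O_n(\varepsilon^2)\,\mathbf 1\{0<j<n\}.
$$
At $\varepsilon=0$, Lemma 2(a) gives $\mathbb E[J_t(n-J_t)]=(n-1)(1-1/\gamma_q)^{t-1}$.

By Lemma 2(b), the duration of the contest has geometric tails, uniformly in $\varepsilon$. We may therefore sum over $t$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives the linear term of (4).

For the remainder, use the pair of Lemma 2(c). If $\|\theta-(q,q)\|\le r/2$, apply Lemma 3. Otherwise the bound is immediate, because $H$, $w_q$ and $\gamma_q$ lie in $[0,n]$.

Under ranking, $\nu_1\sim\mathrm{Bernoulli}(1/K)$, so $\mathrm{Var}(K\nu_1)=K-1$. Under resampling with equal values, $\nu_1\sim\mathrm{Bin}(A,1/n)$, so $\mathrm{Var}(K\nu_1)=(n-1)/A$. ∎

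### B.3 Proof of Theorem 2

Nodes are paths of the variable $y$, and $q_z=q_{t,y}$. Implied constants here are polynomial in $nLd(1+\tau)$. We may assume that $h$ is smaller than any prescribed inverse polynomial.

Fix a node and put $\eta=(y'-y-hm)/\sqrt h$. We compute under the reference law in which $\eta\sim\mathcal N(0,I)$ is independent of $\hat x\sim\pi_{t,y}$. A number or signed measure is $O(h)$ if its norm has that order in each fixed $L^p$. Only finitely many $p$ are used.

For SD, let $e=\hat x-m$. The true law of $(\hat x,\eta)$ has density
$$
\Lambda=\exp\big(\sqrt h\langle e,\eta\rangle-h|e|^2/2\big)=1+\sqrt h\langle e,\eta\rangle+O(h).
$$
The expansion follows from $|e^x-1-x|\le x^2(1+e^x)$ and the sub-Gaussian bound on $e$.

Since $e$ is centered, the marginal density of $\eta$ is $\bar\Lambda=\int\Lambda\,d\pi_{t,y}=1+O(h)$. Jensen's inequality gives $\bar\Lambda\ge1/2$. Given $\eta$, the destination has law $(\Lambda/\bar\Lambda)\pi_{t,y}$. Hence
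$$
a_{z'}-q_z=\sqrt h\,\dot a_\eta+O(h),\qquad \dot a_v:=\mathbb E\big[\langle e,v\rangle\mathbf 1\{\text{score}\in\cdot\,\}\big].
$$
For both modules, Assumption 2 gives
$$
q_{z'}-q_z=\sqrt h\,\partial_\eta q_{t,y}+O(h).
$$
For SC we have $a_{z'}=q_{z'}$ and $\bar\Lambda=1$.

By Cauchy–Schwarz, these estimates also hold under the true law, where $\eta$ has mean zero. Thus Theorem 1(b) applies with $\delta=O(\sqrt h)$, and $\mathrm{TV}(\mathbb P^{\rm tree},\mathbb P^\star)=O(\sqrt h)$.

Lemma 1 gives $H=1+\sqrt h\langle b,\eta\rangle+O(h)$. So the density of $\eta$ under $P^\star$, relative to $\mathcal N(0,I)$, is
$$
p_1=\frac{\bar\Lambda H}{\mathbb E[\bar\Lambda H]}=1+\sqrt h\langle b,\eta\rangle+O(h).
$$
The step (6) has density $p_2=\exp(\sqrt h\langle b,\eta\rangle-h|b|^2/2)$, which has the same expansion. Therefore, uniformly over nodes,
$$
\mathbb E(\sqrt{p_1}-\sqrt{p_2})^2\le\|p_1-p_2\|_{L^4}^2\,\|1/p_2\|_{L^2}=O(h^2).
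$$
Integrating one step at a time, the Hellinger affinity of the two path laws is at least $(1-O(h^2))^T$. Their total variation distance is thus $O(\sqrt{Th^2})=O(\sqrt h)$. ∎

### B.4 Proof of Theorem 3

Rates are bounded on $[0,\tau]$, so a child differs from its parent's state with probability $O(\Delta t)$. If it does not, then $\|\theta_{z'}-\bar\theta_z\|=O(\Delta t)$. This uses Lipschitz continuity in time. For SD it also uses that conditioning on an event of probability $1-O(\Delta t)$ changes a law by $O(\Delta t)$.

Hence (1) holds with $\delta^2=O(\Delta t)$, and Theorem 1(a) gives error $O(\sqrt{\Delta t})$.

By Lemmas 2(b) and 3, $H$ is bounded and globally Lipschitz. Thus the normalizer in (2) is $1+O(\Delta t)$. A one-coordinate jump has $P^\star$-probability $R_t^\star(x,x')\Delta t+O(\Delta t^2)$, and multiple jumps have probability $O(\Delta t^2)$. Each step of $P^\star$ is therefore within $O(\Delta t^2)$ of the stated Euler step. Summing over steps adds $O(\Delta t)$. ∎

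### B.5 Proof of Theorem 4

We use two standard facts here and in App. B.6. First, for bounded measurable $\varphi$, Itô's formula gives the stochastic localization identity (Eldan, 2013)
$$
d\int\varphi\,d\mu_{t,Y_t}=\big\langle\mathrm{Cov}_{\mu_{t,Y_t}}(x,\varphi),\ dB_t+b\,dt\big\rangle. \tag{19}
$$
Second, let $\mathbb P^b$ and $\mathbb P^0$ be the guided and unguided laws of (10) on $[0,\tau]$. Girsanov's theorem and the entropy inequality give, for every event $\mathcal A$,
$$
\mathrm{KL}(\mathbb P^b\|\mathbb P^0)=\frac12\,\mathbb E^b\!\int_0^\tau|b|^2dt,\qquad \mathbb P^b(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P^b\|\mathbb P^0)+\log2}{\log(1/\mathbb P^0(\mathcal A))}. \tag{20}
$$
Under $\mathbb P^0$, $Y_t$ has the law of $tX+B_t$ with $X\sim\mu$ independent of $B$. Since $Y_t/t\to X$, martingale convergence gives $\int\varphi\,d\mu_{t,Y_t}\to\varphi(X)$.

**Order of $G$.** We have $A\le\gamma\le2A$. Choosing the largest normal in each of $A$ groups shows that $\iota_{A,K}\ge\iota_{1,K}=\Omega(\sqrt{\log K})$. A uniformly chosen kept normal has density at most $K$ relative to $\mathcal N(0,1)$, so $\iota_{A,K}\le\sqrt{2\log K}$.

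**Proof of (a).** Here $\mu_{t,y}=\mathcal N\big(y/(1+t),I/(1+t)\big)$. Fix a unit vector $v$. The average of $\langle v,\hat x^i-m\rangle$ over the kept candidates is at most the average of the $A$ largest such projections. By (9),
$$
|b|\le\gamma\,\iota_{A,K}(1+t)^{-1/2}.
$$
If $f$ increases strictly in $\langle e,x\rangle$, the other coordinates are independent of the ranking. In that case $b=\gamma\iota_{A,K}(1+t)^{-1/2}e$.

The process $m_t=Y_t/(1+t)$ satisfies $dm_t=(dB_t+b\,dt)/(1+t)$. It converges to $Z+\Xi$, where
$$
Z=\int_0^\infty\frac{dB_t}{1+t}\sim\mathcal N(0,I),\qquad \Xi=\int_0^\infty\frac{b\,dt}{1+t}.
$$
Since $\int_0^\infty(1+t)^{-3/2}dt=2$ and $X_\tau-m_\tau\to0$ in probability, both claims follow.

**Proof of (b).** Normalize $\mathrm{Var}_{\mu_1}f_1=1$, and let $\mu_1$ be supported in $[-R,R]$. Put $\chi_t=\mathrm{Cov}_{\mu_{t,Y_t}}(x,f)$. By (19),
$$
\mathbb Ef(X_\tau)-\mathbb E_\mu f=\int_0^\tau\mathbb E^b\langle\chi_t,b\rangle\,dt. \tag{21}
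$$
Posteriors are product measures. So the entries of $\chi_t$ are uniformly bounded, and every unit projection of $x$ has variance at most $R^2$. By (9), $|b|\le\gamma nR$ in every dimension.

Let $V(t)=\mathbb E^0\mathrm{Var}_{\mu_{t,Y_t}}f_1(x_1)$. Then $V(0)=1$ and $V(\infty)=0$. Also $V(t)>0$, because each posterior is equivalent to the prior. By (19), $V'(t)=-\mathbb E^0\chi_{t,1}^2$.

Under $\mathbb P^0$ the coordinates are i.i.d. Thus, for fixed $t$, in probability,
$$
\frac1d\mathrm{Var}_{\mu_{t,Y_t}}f\to V(t),\qquad \frac1d|\chi_t|^2\to-V'(t).
$$
The relative entropy in (20) is bounded uniformly in $d$, so the same limits hold under $\mathbb P^b$.

Take any sequence of posteriors along which these limits hold, and consider
$$
(\mathsf X_d,\mathsf S_d)=d^{-1/2}\Big(\langle\chi_t,\hat x-m\rangle,\ f(\hat x)-\int f\,d\mu_{t,y}\Big).
$$
This is a sum of independent centered vectors of size $O(d^{-1/2})$, and $\mathrm{Cov}(\mathsf X_d,\mathsf S_d)=|\chi_t|^2/d$. By the central limit theorem, every subsequential limit is Gaussian, with
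$$
\mathrm{Var}\,\mathsf S=V(t),\qquad \mathbb E[\mathsf X\mid\mathsf S]=-\frac{V'(t)}{V(t)}\,\mathsf S.
$$
Ranking is continuous away from ties, which have probability zero in the limit. Also $\mathsf X_d$ is bounded in $L^2$. Applying (9) to $n$ independent copies gives
$$
d^{-1/2}\langle\chi_t,b\rangle\to-\gamma\,\iota_{A,K}\,\frac{V'(t)}{\sqrt{V(t)}}.
$$
This convergence therefore holds in $\mathbb P^b$-probability, and the left side is uniformly bounded. By (21), the normalized gain converges to $2\gamma\iota_{A,K}\big(1-\sqrt{V(\tau)}\big)$. Let $\tau\to\infty$. ∎

### B.6 Proof of Theorem 5

The cases $p\in\{0,1\}$ are trivial, so assume $0<p<1$. Suppose each candidate succeeds with probability $u$. The expected fraction of successes among the kept candidates is $S(u)$. Hence $u\,w(1)=S(u)$ and $(1-u)\,w(0)=1-S(u)$, which gives $\gamma\,(w(1)-w(0))=\psi(u)$.

Put $p_t=\mu_{t,Y_t}(E)$ and $\chi_t=\mathrm{Cov}_{\mu_{t,Y_t}}(x,\mathbf 1_E)$. By (9) and (19),
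$$
b=\psi(p_t)\,\chi_t,\qquad dp_t=\langle\chi_t,dB_t\rangle+\psi(p_t)|\chi_t|^2dt.
$$
Since $\Gamma''=-2\psi\Gamma'$, the process $\Gamma(p_t)$ is a bounded martingale.

As $\Gamma'$ is bounded below on $[0,1]$, Itô's isometry gives $\mathbb E^b\int_0^\infty|\chi_t|^2dt<\infty$. So the relative entropy in (20) is bounded uniformly in $\tau$. Under $\mathbb P^0$ we have $p_\tau(1-p_\tau)\to0$. By (20), the same holds in $\mathbb P^b$-probability. Consequently
$$
\lim_{\tau\to\infty}\Pr(X_\tau\in E)=\lim_{\tau\to\infty}\mathbb E^bp_\tau=\lim_{\tau\to\infty}\frac{\mathbb E^b\Gamma(p_\tau)}{\Gamma(1)}=\frac{\Gamma(p)}{\Gamma(1)}.
$$

**The upper bound.** From $u\le S(u)\le Ku$ we get $0\le\psi(u)\le(n-1)/(1-u)$. So $\Gamma'(v)/(1-v)^{2n-2}$ is nondecreasing and at least $1$. The law with distribution function $\Gamma/\Gamma(1)$ therefore dominates, in likelihood ratio, the law with distribution function $1-(1-p)^{2n-1}$. This gives the inequality.

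**Large $A$.** The ratio $S(u)/u=w(1)$ is nonincreasing in $u$, since a successful candidate then faces more successful rivals. At $u=1/(2K)$ it tends to $K$, by the law of large numbers. Thus $\psi\ge(1-o(1))n$ on $[0,1/(2K)]$, and
$$
\Gamma(1)\le\frac{1+o(1)}{2n}+e^{-(1-o(1))A}=\frac{1+o(1)}{2n}.
$$
Also $\Gamma(x/n)\ge\big(1-(1-x/n)^{2n-1}\big)/(2n-1)$. Together with the upper bound, these give the limit $1-e^{-2x}$.

**A single path.** For $A=1$ we have $\psi(u)=(1-(1-u)^{K-1})/u$. Hence
$$
K\Gamma(1)=\int_0^K\exp\Big(-2\int_0^v\frac{1-(1-u/K)^{K-1}}u\,du\Big)dv.
$$
Since $(1-u/K)^{K-1}\le e^{-u/2}$, the integrand is at most $C(1+v)^{-2}$. Dominated convergence completes the proof. ∎

### B.7 Auxiliary Lemmas

**Lemma 2.**

**(a)** *Suppose all labels equal $(q,q)$. Color the original candidates arbitrarily, and let descendants inherit colors. Each round multiplies the expected number of differently colored pairs by $1-1/\gamma_q$. Moreover $1\le\gamma_q\le n$.*

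**(b)** *There is an $\ell$, depending only on $n$, such that $(r,\ell)$ is admissible for every $r$.*

**(c)** *The pair $\ell=\lceil n\log(8n^2)\rceil$, $r=1/(4n\ell)$ is admissible.*

*Proof.* (a) The vector $\nu$ is exchangeable and independent of the colors, and $\mathbb E[K\nu_1]=1$. Choose two distinct candidates of the next round uniformly. They have the same parent with probability
$$
\frac{\sum_i\mathbb E[K\nu_i(K\nu_i-1)]}{n(n-1)}=\frac1{\gamma_q}.
$$
Otherwise their parents form a uniform pair of distinct candidates. This proves the first claim and $\gamma_q\ge1$.

For ranking, $\gamma_q=(n-1)/(K-1)\le n$. For resampling, let $\omega=V_1/\sum_jV_j$, which has mean $1/n$. Then
$$
\mathbb E\nu_1^2=\frac An+A(A-1)\,\mathbb E\omega^2\ge\frac An+\frac{A(A-1)}{n^2},
$$
so $\gamma_q\le A$.

(b) Under resampling, all $A$ draws in a round coincide with probability at least $n^{1-A}$, and this ends the contest.

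Under ranking, consider the original candidates that survive the first round. Fix a median of each of their laws $q_j$, and let $i$ have the largest one, $s^\ast$. Break ties using independent uniform variables. In any later round, both of the following happen with probability at least $4^{-n}$:

- every descendant of $i$ has score at least $s^\ast$ and tie-breaker above $1/2$;
- every other candidate has score at most $s^\ast$ and tie-breaker below $1/2$.

The number of kept descendants of $i$ then goes from $j$ to $\min\{A,Kj\}$. So the contest ends within $A+1$ rounds with probability at least $4^{-nA}$. For both rules, repeating this argument over consecutive blocks gives the claim.

(c) Suppose first that all laws are equal, and give the original candidates distinct colors. By (a), the contest lasts more than $\ell$ rounds with probability at most $n^2(1-1/n)^\ell\le1/8$.

If the laws are within $r$ of one another, couple the first $n\ell$ scores with draws from one of these laws. The coupling fails with probability at most $n\ell r/2=1/8$. ∎

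**Lemma 3.** *Let $(r,\ell)$ be admissible. Near any configuration whose $2n$ laws are within $r$ of one another, $\phi_i$ extends to a smooth function of $2n$ signed measures. At such a configuration,*
$$
|D\phi_i[\boldsymbol v]|\le C(n\ell)^C\|\boldsymbol v\|,\qquad |D^2\phi_i[\boldsymbol v,\boldsymbol v']|\le C(n\ell)^C\|\boldsymbol v\|\,\|\boldsymbol v'\|.
$$
*The map $D\phi_i$ integrates bounded measurable functions against the components of $\boldsymbol v$, so it commutes with expectations.*

*Proof.* Record the original ancestors of the current candidates as $\sigma\in[n]^n$. The contest is a finite Markov chain started at $\sigma=\mathrm{id}$. Its transition matrix is $M(\boldsymbol a)$ in the first round and $M(\boldsymbol q)$ afterwards.

Row $\sigma$ of $M(\boldsymbol q)$ is the integral of a fixed probability kernel against $\bigotimes_jq_{\sigma_j}$. Hence $M$ is a polynomial. In the operator norm on $\ell^\infty$, its first and second derivatives at probability measures are bounded by $n$ and $n^2$.

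Let $\circ$ denote the set of non-constant states, and let $\mathbf i=(i,\dots,i)$. Then
$$
\phi_i=M(\boldsymbol a)_{\mathrm{id},\mathbf i}+M(\boldsymbol a)_{\mathrm{id},\circ}\,\mathcal G\,M(\boldsymbol q)_{\circ,\mathbf i},\qquad \mathcal G=\big(I-M(\boldsymbol q)_{\circ,\circ}\big)^{-1}.
$$
From a state $\sigma$, the chain is absorbed no later than the end of the contest with labels $(q_{\sigma_j},q_{\sigma_j})_j$. Admissibility therefore gives $\|\mathcal G\|\le2\ell$.

Matrix inversion is smooth, with $D\mathcal G=\mathcal G\,(DM_{\circ,\circ})\,\mathcal G$. Differentiating the displayed formula once and twice proves the claims. ∎
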